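\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\vgamma}{\bm{\gamma}}
\newcommand{\vzeta}{\bm{\zeta}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vlambda}{\bm{\lambda}}
\newcommand{\vtheta}{\bm{\theta}}
\newcommand{\Hess}{\mathcal{H}}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}

\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Saddle points by unit replication:\\ a short proof from the gradient formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

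\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fukumizu, Yamaguchi, Mototake and Tanaka that replicating a hidden unit turns a minimum of the training error into a saddle point, under conditions on two matrices attached to the unit. The proof neither computes the Hessian nor expands the error. Under each condition, it exhibits one direction, involving two copies of the unit, in which the error has zero curvature while its gradient changes. A semidefinite Hessian admits no such direction. The argument needs fewer assumptions than the original theorem, and it also proves the counterpart for ReLU networks.
\end{abstract}

\section{Introduction}

Widening a neural network changes the landscape of its training error. A basic question is what happens to a local minimum of the smaller network: it may remain a minimum, or the added parameters may open a direction of descent.

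This paper concerns {\em unit replication}, in which a hidden unit is replaced by several copies that share its outgoing weight. The main theorem of Fukumizu et al.\ \cite[Theorem 5]{FYMT} gives two conditions under which a minimum becomes a saddle point, for vector outputs and any number of copies. It extends the work of Fukumizu and Amari \cite{FA} on scalar outputs and two copies. The proof in \cite{FYMT} changes coordinates, computes the Hessian block by block, and finds the signs of its eigenvalues from Kronecker products and a Schur complement.

Several other works analyze the same construction. Petzka and Sminchisescu \cite{PS} compute the Hessian when one unit is added to a deep network. \c{S}im\c{s}ek et al.\ \cite{Simsek} and Zhang et al.\ \cite{Zhang} study the resulting families of stationary points and the saddles among them. Liu et al.\ \cite{Liu} and Wu et al.\ \cite{Signed} expand the error to second order when copies with fixed outgoing weights move apart; this is the shortest route we know to the second of the two conditions. Ding et al.\ \cite{Ding} use perturbation analysis to classify the embedded points for scalar outputs and the square loss, and Wu, \c{S}im\c{s}ek and Ged \cite{WSG} treat ReLU-like activations.

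Our proof does not look for directions of positive and negative curvature. It uses a single direction of {\em zero} curvature along which the gradient changes. For the first condition, which is the one specific to vector outputs, the reason is visible without calculation: passing outgoing weight from one copy to another leaves the error constant, but changes the gradient with respect to the incoming weights. Moving among parameters of the same function to gain first-order information is an idea known from linear networks \cite{LvB}. The directions we use are also among the coordinate directions of \cite{FA,FYMT}. What we add is the observation that, used in this way, they make the second-order analysis unnecessary.

The contributions are the following.
\begin{itemize}[topsep=2pt,itemsep=0pt,parsep=0pt,leftmargin=14pt]
\item Theorem 5 of \cite{FYMT} is proved in full from the back-propagation formula and one elementary fact on symmetric matrices.
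\item The proof drops the definiteness assumption in the first condition, allows zero coefficients in the replication, and applies to any stationary point.
\item The same argument proves the saddle point theorem for ReLU networks \cite[Theorem 10]{FYMT}, for arbitrary positive rescalings of the copies.
\end{itemize}

Complete proofs are in the Supplements. The main theorem needs only Sections \ref{sec:pf_stat} and \ref{sec:pf_main}, and no result from the cited works is used.

\section{Neural network and its embedding by unit replication}
\label{sec:setting}

A three-layer network with $H$ hidden units computes $\sum_{j=1}^H \vv_j\varphi(\vx;\vw_j)$, where $\vw_j\in\R^D$ and $\vv_j\in\R^M$ are the incoming and outgoing weights of the $j$-th unit. Deeper networks reduce to this case (Section \ref{sec:remarks}). For training data $(\vx_\nu,\vy_\nu)_{\nu=1}^n$ and a loss $\ell$, put $\varphi_\nu(\vw):=\varphi(\vx_\nu;\vw)$ and $\ell_\nu(\vz):=\ell(\vy_\nu,\vz)$. As in \cite{FYMT}, each $\ell_\nu$ is twice differentiable. The training error at $\vtheta=(\vv_j,\vw_j)_{j=1}^H$ is
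\[
 L_H(\vtheta)=\sum_{\nu=1}^n \ell_\nu(\vz_\nu),\qquad
 \vz_\nu:=\sum_{j=1}^H \vv_j\varphi_\nu(\vw_j).
\]
We call $\vr_\nu:=\nabla\ell_\nu(\vz_\nu)$ the {\em residuals}. They depend on $\vtheta$ only through the outputs $\vz_\nu$. If the $\varphi_\nu$ are differentiable at $\vw_j$, the chain rule gives
\begin{equation}\label{eq:grad}
 \nabla_{\vv_j}L_H=\sum_{\nu}\varphi_\nu(\vw_j)\,\vr_\nu,\qquad
 \nabla_{\vw_j}L_H=\sum_{\nu}(\vr_\nu^T\vv_j)\,\nabla\varphi_\nu(\vw_j).
\end{equation}

Fix a parameter $\vtheta_*=(\vzeta_i,\vu_i)_{i=1}^{H_0}$ of a narrower network, $H_0<H$. Write $\vr_{\nu*}$ for its residuals and $(\vzeta,\vu):=(\vzeta_{H_0},\vu_{H_0})$ for its last unit. Given $\vlambda=(\lambda_{H_0},\ldots,\lambda_H)$ with $\sum_j\lambda_j=1$, the embedded parameter $\vtheta_{\vlambda}$ keeps the first $H_0-1$ units and replaces the last by the {\em copies}
\begin{equation}\label{eq:embed}
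 (\vv_j,\vw_j)=(\lambda_j\vzeta,\;\vu)\qquad(H_0\le j\le H).
\end{equation}
The outputs, the residuals and the error at $\vtheta_{\vlambda}$ equal those at $\vtheta_*$.

A symmetric matrix is {\em indefinite} if it has both a positive and a negative eigenvalue. By a {\em saddle point} we mean a stationary point with indefinite Hessian. In particular, such a point is neither a local minimum nor a local maximum.

\section{Replication in smooth networks}
\label{sec:smooth}

In this section each $\varphi_\nu$ is twice differentiable.

\subsection{Stationarity of the embedded point}

Replication only rescales the gradients in \eq{eq:grad}. This gives the following known fact \cite{FA,FYMT} (see Section \ref{sec:pf_stat}).

\begin{thm}\label{thm:stat}
If $\vtheta_*$ is a stationary point of $L_{H_0}$, then every $\vtheta_{\vlambda}$ is a stationary point of $L_H$.
\end{thm}

\subsection{Saddle points by replication}

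The two matrices of \cite{FYMT} are
\begin{equation}\label{eq:FG}
 F:=\sum_\nu \vr_{\nu*}\nabla\varphi_\nu(\vu)^T\in\R^{M\times D},\qquad
 G:=\sum_\nu(\vr_{\nu*}^T\vzeta)\,\nabla^2\varphi_\nu(\vu)\in\R^{D\times D}.
\end{equation}
Besides \eq{eq:grad}, we need only a standard fact of linear algebra.

\begin{lma}\label{lma:indef}
A real symmetric matrix $S$ is indefinite if and only if there is a vector $\vd$ with $\vd^TS\vd=0$ and $S\vd\ne\bm{0}$.
\end{lma}

\begin{thm}\label{thm:main}
Let $\vtheta_*$ be a stationary point of $L_{H_0}$, and let $\sum_{j=H_0}^H\lambda_j=1$. Assume one of the following:
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt,parsep=0pt]
\item $F\ne O$;
\item $G$ is indefinite, and at least two of the $\lambda_j$ are nonzero.
\end{enumerate}
Then $\vtheta_{\vlambda}$ is a saddle point of $L_H$.
\end{thm}

Theorem 5 of \cite{FYMT} is the special case in which $M>1$, $\vtheta_*$ is a minimum, all the $\lambda_j$ are nonzero, and, in (i), $G$ is also positive or negative definite.

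For the proof, we take two copies and move them against each other so that the outputs do not change to first order. Under (i) we move their outgoing weights, and under (ii) their incoming weights. The residuals in \eq{eq:grad} then behave as constants, and the two conditions of Lemma \ref{lma:indef} can be read off. See Section \ref{sec:pf_main}.

\section{Replication in ReLU networks}
\label{sec:relu}

Now let $\varphi_\nu(\vw)=\max\{\vw^T\tilde{\vx}_\nu,0\}$, where $\tilde{\vx}_\nu$ is the input with the bias coordinate appended. By positive homogeneity, the copies may be rescaled. For $\beta_j>0$ and $\gamma_j\in\R$ with $\sum_{j=H_0}^H\gamma_j\beta_j=1$, define $\vtheta_{\vgamma,\vbeta}$ by replacing \eq{eq:embed} with
\[
 (\vv_j,\vw_j)=(\gamma_j\vzeta,\;\beta_j\vu)\qquad(H_0\le j\le H).
\]
The outputs again equal those at $\vtheta_*$. The other units may lie at kinks of the activation, so, as in \cite{FYMT}, the Hessian is taken with those units fixed.

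\begin{thm}\label{thm:relu}
Let $\vtheta_*$ be a local minimum of $L_{H_0}$ such that $\vu^T\tilde{\vx}_\nu\ne0$ for all $\nu$ and $F\ne O$. Then every $\vtheta_{\vgamma,\vbeta}$ is a saddle point of $L_H$ as a function of the weights of the copies. In the whole parameter space, it is neither a local minimum nor a local maximum, and all one-sided directional derivatives at it are nonnegative.
\end{thm}

Theorem 10 of \cite{FYMT} is the case $\beta_j=1/\sum_k\gamma_k$. The last assertion says that the point is also a saddle in the nonsmooth sense of \cite{WSG}. The proof repeats that of Theorem \ref{thm:main}(i); see Section \ref{sec:pf_relu}.

\section{Discussions}

\subsection{Comparison with earlier proofs}

The proof in \cite{FYMT} constructs a matrix $A$ adapted to $\vlambda$ and uses it to form four groups of coordinates. It computes the ten Hessian blocks among these groups and obtains the Kronecker products of $A\Lambda A^T$ with $F$ and $G$, where $\Lambda=\mathrm{Diag}(\vlambda)$. It then needs the invertibility of $A\Lambda A^T$, the spectrum of a Kronecker product, and a Schur complement. None of these steps occurs here. The definiteness of $G$ served only for the Schur complement, which explains why it disappears from (i).

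The expansion in \cite{Liu,Signed} gives the curvature $\sum_j\lambda_j\veta_j^TG\veta_j$ when the incoming weights move by $\veta_j$ with $\sum_j\lambda_j\veta_j=\bm{0}$. Our treatment of (ii) uses the same cancellation of the first-order change, but replaces the expansion by one differentiation of \eq{eq:grad}. To reach (i) by their route, one would have to extend the expansion to moving vector-valued outgoing weights and then analyze the resulting quadratic form. In our proof of (i), no second derivative of $\ell$ or $\varphi$ is evaluated. In both cases the number of copies and the signs of the $\lambda_j$ play no role.

\subsection{Recovering the whole Hessian}

The Hessian formula \cite[Lemma 4]{FYMT} is not needed above, but it has other uses. It follows from the same differentiation (Section \ref{sec:pf_hess}). For fixed $\vlambda$, let $\iota$ denote the linear map $\vtheta_*\mapsto\vtheta_{\vlambda}$. Let $N$ be the space of directions that move only the copies, with velocities $(\dot{\vv}_j,\dot{\vw}_j)=(\vxi_j,\veta_j)$ satisfying $\sum_j\vxi_j=\bm{0}$ and $\sum_j\lambda_j\veta_j=\bm{0}$.

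\begin{prop}\label{prop:hess}
In the setting of Section \ref{sec:smooth}, every direction is uniquely of the form $\iota\ve+\vd$ with $\vd\in N$. The quadratic form of $\nabla^2L_H(\vtheta_{\vlambda})$ in this direction is
\[
 \ve^T\nabla^2L_{H_0}(\vtheta_*)\,\ve
 +\sum_{j=H_0}^H\bigl(2\vxi_j^TF\veta_j+\lambda_j\veta_j^TG\veta_j\bigr).
\]
\end{prop}

\subsection{Further remarks}
\label{sec:remarks}

{\bf Deep networks.}
Theorems \ref{thm:stat} and \ref{thm:main} hold for a unit in any hidden layer of a twice differentiable network $\bm{\psi}\bigl(\sum_j\vv_j\varphi(\vx;\vw_j,W_0);V_0\bigr)$. Fix the weights $(W_0,V_0)$ of the other layers, and apply the theorems with $\varphi_\nu(\vw)=\varphi(\vx_\nu;\vw,W_0)$ and $\ell_\nu(\vz)=\ell(\vy_\nu,\bm{\psi}(\vz;V_0))$. The full Hessian is indefinite because it has an indefinite principal submatrix. Replication preserves the error for every value of $(W_0,V_0)$, so the gradient in those weights equals that of the narrower network and vanishes.

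\medskip\noindent
{\bf Directions of descent.}
The proof is constructive. If $\Hess$ is the Hessian and $\vd$ is the direction used in the proof, then the curvature along $\vd+\varepsilon\Hess\vd$ is $2\varepsilon\|\Hess\vd\|^2+O(\varepsilon^2)$. Thus a small negative $\varepsilon$ gives descent and a small positive one gives ascent.

\section{Conclusions}

The saddle point theorems of \cite{FYMT} for smooth and ReLU networks follow from the formula that already proves stationarity. Two copies of a unit provide a direction in which the error has zero curvature while its gradient changes, and one such direction makes the Hessian indefinite.

\clearpage
\appendix
\begin{center}{\Large Supplements}\end{center}

\section{Proof of Theorem \ref{thm:stat}}
\label{sec:pf_stat}

The residuals at $\vtheta_{\vlambda}$ are $\vr_{\nu*}$. By \eq{eq:grad}, each unit $i<H_0$ has the same gradient as in the narrower network, and each copy $j$ has
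\[
 \nabla_{\vv_j}L_H(\vtheta_{\vlambda})=\nabla_{\vzeta}L_{H_0}(\vtheta_*),\qquad
 \nabla_{\vw_j}L_H(\vtheta_{\vlambda})=\lambda_j\nabla_{\vu}L_{H_0}(\vtheta_*).
\]
All of these vanish. \qed

\section{Proofs of Lemma \ref{lma:indef} and Theorem \ref{thm:main}}
\label{sec:pf_main}

\subsection{Proof of Lemma \ref{lma:indef}}

In an orthonormal eigenbasis, $\vd^TS\vd=\sum_i\mu_id_i^2$, and $S\vd\ne\bm{0}$ means that some term is nonzero. Such a sum can vanish only if it has terms of both signs. Conversely, if $\mu_1>0>\mu_2$, take $\vd=(\sqrt{-\mu_2},\sqrt{\mu_1},0,\ldots,0)^T$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $\Hess:=\nabla^2L_H(\vtheta_{\vlambda})$. By Theorem \ref{thm:stat} and Lemma \ref{lma:indef}, it suffices to find $\vd$ with $\vd^T\Hess\vd=0$ and $\Hess\vd\ne\bm{0}$. The vector $\Hess\vd$ is the derivative of $\nabla L_H$ along the line $\vtheta_{\vlambda}+t\vd$ at $t=0$. In each case the line moves only two copies $k\ne m$.

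\medskip\noindent
(i) Choose $\vxi$ with $F^T\vxi\ne\bm{0}$, and take the line
\[
 \vv_k=\lambda_k\vzeta+t\vxi,\qquad \vv_m=\lambda_m\vzeta-t\vxi .
\]
Since $\vw_k=\vw_m$, the outputs are constant on this line, and so are the error and the residuals. Hence $\vd^T\Hess\vd=0$. By \eq{eq:grad}, $\nabla_{\vw_k}L_H=F^T(\lambda_k\vzeta+t\vxi)$ on the line. Its derivative is $F^T\vxi\neq\bm{0}$, so $\Hess\vd\ne\bm{0}$.

\medskip\noindent
(ii) Choose $k\ne m$ with $\lambda_k\lambda_m\ne0$. By Lemma \ref{lma:indef}, there is $\veta$ with $\veta^TG\veta=0$ and $G\veta\ne\bm{0}$. Take the line
\[
 \vw_k=\vu+t\lambda_m\veta,\qquad \vw_m=\vu-t\lambda_k\veta .
\]
At $t=0$ the derivative of $\vz_\nu$ is $(\lambda_k\lambda_m-\lambda_m\lambda_k)\,\vzeta\,\nabla\varphi_\nu(\vu)^T\veta=\bm{0}$, so the derivative of $\vr_\nu=\nabla\ell_\nu(\vz_\nu)$ is zero too. When the second formula of \eq{eq:grad} is differentiated, only the factor $\nabla\varphi_\nu(\vw_j)$ therefore contributes. The $\vw_k$ and $\vw_m$ components of $\Hess\vd$ are thus
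\[
 \lambda_k\lambda_m\,G\veta\qquad\text{and}\qquad-\lambda_k\lambda_m\,G\veta .
\]
They are nonzero and orthogonal to $\veta$. Hence $\Hess\vd\ne\bm{0}$ and $\vd^T\Hess\vd=0$. \qed

\section{Proof of Theorem \ref{thm:relu}}
\label{sec:pf_relu}

Since $\vu^T\tilde{\vx}_\nu\ne0$, each $\varphi_\nu$ is linear near $\vu$ and near $\beta_j\vu$, with $\varphi_\nu(\beta_j\vu)=\beta_j\varphi_\nu(\vu)$ and $\nabla\varphi_\nu(\beta_j\vu)=\nabla\varphi_\nu(\vu)$. So $L_H$ is twice differentiable in the weights of the copies near $\vtheta_{\vgamma,\vbeta}$. By \eq{eq:grad}, its gradients in $\vv_j$ and $\vw_j$ at that point are $\beta_j\nabla_{\vzeta}L_{H_0}(\vtheta_*)=\bm{0}$ and $\gamma_j\nabla_{\vu}L_{H_0}(\vtheta_*)=\bm{0}$.

Choose $\vxi$ with $F^T\vxi\ne\bm{0}$ and two copies $k\ne m$. On the line
\[
 \vv_k=\gamma_k\vzeta+t\beta_m\vxi,\qquad \vv_m=\gamma_m\vzeta-t\beta_k\vxi
\]
the outputs and the error are constant, while $\nabla_{\vw_k}L_H=F^T\vv_k$ has the nonzero derivative $\beta_mF^T\vxi$. By Lemma \ref{lma:indef}, the Hessian in the weights of the copies is indefinite. In particular, $\vtheta_{\vgamma,\vbeta}$ is not a local extremum of $L_H$.

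Finally, by the chain rule, a one-sided directional derivative of $L_H$ at $\vtheta_{\vgamma,\vbeta}$ is the sum over $j$ of the corresponding derivatives of $\sum_\nu(\vr_{\nu*}^T\vv_j)\varphi_\nu(\vw_j)$. The terms of the copies vanish, as shown above. A term with $j<H_0$ is a one-sided directional derivative of $L_{H_0}$ at its local minimum $\vtheta_*$, and is therefore nonnegative. \qed

\section{Proof of Proposition \ref{prop:hess}}
\label{sec:pf_hess}

Consider the linear map that keeps the first $H_0-1$ units and sends $(\vxi_j,\veta_j)_{j=H_0}^H$ to $(\sum_j\vxi_j,\sum_j\lambda_j\veta_j)$. It is a left inverse of $\iota$ with kernel $N$, which gives the decomposition. With $\Hess=\nabla^2L_H(\vtheta_{\vlambda})$, the identity $L_H\circ\iota=L_{H_0}$ gives $\iota^T\Hess\iota=\nabla^2L_{H_0}(\vtheta_*)$.

Along $\vd\in N$, the derivative of $\vz_\nu$ is $\varphi_\nu(\vu)\sum_j\vxi_j+\vzeta\nabla\varphi_\nu(\vu)^T\sum_j\lambda_j\veta_j=\bm{0}$, so the residuals have zero derivative. By \eq{eq:grad}, $\Hess\vd$ vanishes on the first $H_0-1$ units, and its component on the copy $j$ is
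\[
 \bigl(F\veta_j,\;F^T\vxi_j+\lambda_jG\veta_j\bigr).
\]
Pairing with $\vd$ gives the sum in the statement. The component of $\iota\ve$ on the copy $j$ has the form $(\lambda_j\bm{a},\bm{b})$, so the cross term is
\[
 (\iota\ve)^T\Hess\vd=(\bm{a}^TF+\bm{b}^TG)\sum_j\lambda_j\veta_j+\bm{b}^TF^T\sum_j\vxi_j=0 .
\]
This proves the formula. \qed

\end{document}
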